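\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\Large\bf The posterior of a large coloured graphical Gaussian model\\[2pt] is local in two dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Li, Gao and Massam proposed to replace the posterior mean of a large precision matrix by a combination of posterior means from small local models. They proved that this distributed estimate is consistent as the sample size $n$ grows. We compare it with the global posterior mean itself, for a given data set and a given $n$. On graphs of at most quadratic growth, such as planar grids, we show that local models of radius $r$ recover the global posterior mean in operator norm up to an error $C\exp(-cr^{1/8})$. They also recover the posterior marginals in total variation. The constants depend neither on $n$ nor on the number $p$ of variables, the model need not be true, and the only condition on the data concerns one-hop neighbourhoods. The reason is that the $G$-Wishart distribution has no phase transition in two dimensions: its random covariance matrix decays exponentially off the diagonal, however far the correlations in the data extend. On the three-dimensional grid no such uniform approximation holds. In every dimension, however, a smoother combination of the same local means has normalized squared error $O(r^{-2})$. The results cover uncoloured graphs and edge regular colourings with classes of bounded size.
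\end{abstract}

\section{INTRODUCTION}

In this paper, we ask whether the posterior distribution of a large graphical Gaussian model can be computed from small pieces of its graph. These models go back to \citet{Dempster72}, and \citet{Lau08} added equality constraints, described by a colouring, on the entries of the precision matrix $K$. The conjugate prior is the $G$-Wishart distribution \citep{Roverato02} or its coloured version \citep{Massam18}. Its normalizing constant has a simple form for decomposable graphs and for certain colourings \citep{Chojecki26}. For a graph as plain as a square grid, the posterior mean is obtained by simulation in a space whose dimension grows with the number $p$ of variables.

To avoid this computation, \citet{Li16} adapted the relaxed marginal models of \citet{Meng14} to the Bayesian framework. Each vertex computes a posterior mean on its own neighbourhood, and the results are averaged. Their theorems show that the estimate so obtained is close to the true $K$ when $n$ is large, the model is correct and the eigenvalues of $K$ are bounded above and below. The asymptotic theory of the global posterior is of the same nature; see for example \citet{Banerjee14} and \citet{Sarkar23}. None of this says how far the distributed estimate is from the posterior mean that it replaces, for the data at hand.

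That question is about the decay of correlations in the posterior distribution. The link between such decay and local computation is classical \citep{Feng18}, and local approximations of posteriors have been established for discrete models by \citet{Alaoui19} and \citet{Fan26}. The $G$-Wishart presents two difficulties. Its density contains the determinant of $K$ and the constraint that $K$ be positive definite, and both involve all the entries at once. Moreover, the standard bounds on the inverse of a sparse matrix \citep{Demko84} require a bounded condition number, which a random draw of $K$ does not have when $n$ is fixed and $p$ is large. We know of no earlier bound on the distance between the local and the global $G$-Wishart posterior on a grid that is uniform in $p$.

We will show that the answer depends on the dimension of the graph. In dimension at most two, we prove first that $\Sigma=K^{-1}$ decays exponentially under the posterior. There is no assumption of weak dependence and no need for a large sample: with the usual shape parameter $\delta=3$, two observations suffice. We prove second that the local posteriors converge to the marginals of the global one faster than any power of the radius. A radius polylogarithmic in $p$ therefore gives the whole posterior mean with a total error that tends to zero. In dimension three, we exhibit data satisfying the same conditions for which the distributed estimate stays at a fixed distance from the posterior mean, whatever the radius. Finally, we give another way of combining the local means that is accurate on average in every dimension.

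The special role of dimension two is familiar from the theorem of \citet{Mermin66}. The closest model in that literature is the random operator of \citet{STZ17}. Its density has the $G$-Wishart form with the power $-1/2$ of the determinant, but its off-diagonal entries are fixed and of one sign. For the associated field, \citet{Sabot21} and \citet{Kozma21} proved polynomial decay in the plane, and \citet{DSZ10} proved the existence of an ordered phase in dimension three.

There are three main steps in our proof for dimension two. The first is to integrate over one diagonal parameter, as \citet{AM93} do for random operators. The second uses the invariance of the model under rescaling of the variables. It shows that the entries of $K$ keep bounded means when the posterior is weighted by $\Sigma_{xy}^2$. Together these give a linear inequality for the second moments of $\Sigma$, which we iterate in the manner of \citet{Simon80}. The third step passes from the decay of $\Sigma$ to the decay of dependence between the entries of $K$. It applies the inequality of \citet{BL76} to a martingale, and concludes by the hole-filling device of \citet{Widman71}.

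Section 2 sets out the models and our conditions. Section 3 treats the global posterior in dimension two, and Section 4 the distributed estimate. Section 5 is devoted to higher dimensions. The proofs are collected in the Appendix.

\section{Preliminaries}

\subsection{Coloured graphical models}

Let $G=(V,E)$ be an undirected graph with $p$ vertices, and let $ne(i)$ be the set of neighbours of $i$. A colouring $\G$ consists of a partition of $V$ into vertex classes and a partition of $E$ into edge classes. Let $L$ be the space of symmetric matrices that vanish off the diagonal and the edges, and are constant on each class. Let $P_\G$ be the cone of positive definite elements of $L$. We write $H_U$ for the principal submatrix of $H$ indexed by $U$, and $|H|$, $\|H\|$ and $\|H\|_F$ for the determinant, operator norm and Frobenius norm. The positive semidefinite order is denoted by $\preceq$.

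The coloured $G$-Wishart prior has density proportional to $|K|^{(\delta-2)/2}\exp\{-\frac12\tr(DK)\}$ on $P_\G$, where $D$ is positive definite. Given observations $X_1,\ldots,X_n\in\mathbb{R}^p$, put
$$\alpha=\frac{\delta+n-2}{2},\qquad S=\frac{1}{\delta+n-2}\Big(D+\sum_{k=1}^nX_kX_k^t\Big).$$
The posterior $\Pi$ has density proportional to
\begin{equation}\label{post}
|K|^{\alpha}\exp\{-\alpha\tr(SK)\},\qquad K\in P_\G .
\end{equation}
We denote its mean by $\bar K$. Unless stated otherwise, the data are fixed and all expectations are taken over $K$.

A colouring is \emph{edge regular} \citep{Gehrmann11} if any two edges of the same colour join the same pair of vertex classes. Uncoloured graphs, in which every class is a singleton, are edge regular. So are graphs in which only vertices share colours, and all colourings generated by a group of permutations, such as those used for twin data.

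Call two vertex classes adjacent if some edge joins them. Let $d(i,j)$ be the resulting graph distance between the classes of $i$ and $j$, and let $B(i,\rho)=\{j:d(i,j)\le\rho\}$. For an uncoloured graph, $B(i,r)$ is the usual $r$-hop neighbourhood.

\subsection{Local relaxed marginal models}

Fix an integer $r\ge1$. For $o\in V$ let $N=B(o,r)$. The buffer set consists of the vertices of $N$ that have a neighbour outside $N$. In the relaxed local model of \citet{Li16}, the precision matrix is indexed by $N$. Its entries with both indices in the buffer set are free, and the other entries obey the zero and colour constraints of $\G$. We give it the coloured $G$-Wishart prior with parameters $(\delta,D_N)$. The local posterior $\Pi^o$ then has the form \eqref{post} with $S_N$ in place of $S$, and it uses only the data on $N$. Let $\bar K^o$ be its mean.

The distributed estimate $\tilde K\in L$ is defined class by class. Its value on a vertex class is the average of $\bar K^o_{oo}$ over the vertices $o$ of the class. Its value on an edge class is the average of $\frac12(\bar K^i_{ij}+\bar K^j_{ij})$ over the edges $(i,j)$ of the class. \citet{Li16} use neighbourhoods of one or two hops, whereas we let $r$ vary.

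We will assume the following conditions.
\begin{enumerate}
\item[(1)] The colouring is edge regular, and $|B(i,\rho)|\le v(1+\rho)^m$ for all $i\in V$ and $\rho\ge0$.
\item[(2)] For every $i\in V$, the eigenvalues of $S_{\{i\}\cup ne(i)}$ lie in $[\kappa_1,\kappa_2]$, where $\kappa_1>0$.
\item[(3)] $\delta+n\ge5$.
\end{enumerate}
We think of $m$ as the dimension. Cycles, two-dimensional grids and tori, lattices with interactions of bounded range in the plane, and all their subgraphs have $m=2$. Condition (1) bounds the size of a vertex class by $v$ and the size of $\{i\}\cup ne(i)$ by $\Delta=2^mv$. Throughout, $c$ and $C$ are positive constants that depend only on $v,m,\kappa_1,\kappa_2$ and may change from line to line.

\begin{remark}\rm
Condition (2) can be checked on the data, vertex by vertex. Take $D=I$. If the observations are bounded by $b$, it holds for every $p$ with $\kappa_1=1/(2\alpha)$ and $\kappa_2=(1+n\Delta b^2)/(2\alpha)$. Suppose instead that they are drawn from $N(0,\Sigma_0)$, where the one-hop blocks of $\Sigma_0$ have eigenvalues in $[2\kappa_1,\kappa_2/2]$. For fixed $\delta$, a union bound then gives Condition (2) with probability at least $1-1/p$ once $n$ exceeds a constant multiple of $\log p$. The matrix $\Sigma_0^{-1}$ need not belong to the model, and $\|\Sigma_0\|$ may be of order $p$.
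\end{remark}

\section{The global posterior in dimension two}

Our first result says that, in two dimensions, the posterior puts almost no mass on covariance matrices with a large correlation between two given distant variables.

\begin{theorem}\label{gap}
Under Conditions (1)--(3) with $m=2$, let $K\sim\Pi$ and $\Sigma=K^{-1}$. Then
$$\E\,\Sigma_{xy}^2\le Ce^{-c\,d(x,y)}\qquad\text{for all }x,y\in V.$$
Moreover, $cI\preceq\bar K\preceq CI$.
\end{theorem}

The theorem holds for every value of $\kappa_2/\kappa_1$, and it allows all the variables to share a strong common factor. The bound on the spectrum, which is usually imposed on the true $K$, is automatic for the posterior mean.

\begin{remark}\label{length}\rm
The rate $c$ has to be exponentially small in $\kappa_2/\kappa_1$. Take data whose precision matrix is the Laplacian of a large two-dimensional torus plus $\mu^2I$, and let $n\to\infty$. Then $\kappa_2/\kappa_1$ is of order $\log(1/\mu)$, while correlations extend to distance $1/\mu$.
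\end{remark}

\section{The Bayesian estimator $\tilde K$ in dimension two}

We now state our main result.

\begin{theorem}\label{main}
Under Conditions (1)--(3) with $m=2$, let $r\ge5$, $o\in V$ and $\Lambda=B(o,r/5)$. Then
\begin{align}
\max_{i,j\in\Lambda}|\bar K^o_{ij}-\bar K_{ij}|&\le C\exp(-cr^{1/8}),\label{mean}\\
\sup_{\mathcal{A}}\big|\Pi^o(K_\Lambda\in\mathcal{A})-\Pi(K_\Lambda\in\mathcal{A})\big|&\le C\sqrt{\delta+n}\,\exp(-cr^{1/8}),\label{tv}
\end{align}
where the supremum is over Borel sets. Consequently
$$\|\tilde K-\bar K\|\le C\exp(-cr^{1/8}),$$
and $\tilde K\in P_\G$ as soon as $r\ge C$.
\end{theorem}

\begin{remark}\rm
For any $a>0$, a radius of order $\log^8p$ gives $\|\tilde K-\bar K\|_F\le p^{-a}$. The computation of the global posterior mean is thus reduced to $p$ independent problems of polylogarithmic size. By \eqref{tv}, local credible sets have the right global posterior probability up to $\varepsilon$ once $r$ is of order $\log^8((\delta+n)/\varepsilon)$, for every $p$.
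\end{remark}

\begin{remark}\rm
The proof compares both $\Pi$ and $\Pi^o$ with the posterior for the subgraph induced by $B(o,r-1)$. That simpler local model, which has no buffer set, therefore has the same accuracy. It also follows that, for a fixed $\alpha$ and a fixed $S$ on $\mathbb{Z}^2$ satisfying Condition (2), the $G$-Wishart laws on increasing finite subsets converge locally in total variation. The limit does not depend on the subsets used to exhaust $\mathbb{Z}^2$.
\end{remark}

\section{The Bayesian estimator in higher dimensions}

The constants in Theorem \ref{main} do not depend on $n$. The next theorem shows that no bound of this kind holds for $m=3$, however slowly it tends to zero.

\begin{theorem}\label{three}
There exist a centred Gaussian field on $\mathbb{Z}^3$ and an edge $(o,b)$ with the following property. Let $r\ge1$, let $G$ be the uncoloured grid on $\{-q,\ldots,q\}^3$ with $q\ge r+2$, and let $\delta=3$ and $D=I$. Let $X_1,X_2,\ldots$ be independent copies of the field restricted to $V$. Then, almost surely, Condition (2) holds for all large $n$ with $\kappa_1=1/13$ and $\kappa_2=22$, and
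$$\lim_{n\to\infty}|\tilde K_{ob}-\bar K_{ob}|>\frac15 .$$
\end{theorem}

The field has one latent factor, so its restriction to $V$ lies outside the model. Theorem \ref{main} shows that such a factor is harmless in two dimensions.

An approximation on average remains possible in every dimension. We keep the same local posteriors and change only the way their means are combined. For $o\in V$ let $\chi_o$ be the diagonal matrix with entries
$$\chi_o(i)=\frac{\psi_o(i)}{\big(\sum_{a\in V}\psi_a(i)^2\big)^{1/2}},\qquad \psi_o(i)=\Big(\frac r4-d(o,i)\Big)_+ .$$
With each $\bar K^o$ padded by zeros, define
$$K^\circ=\sum_{o\in V}\chi_o\bar K^o\chi_o .$$
We need one more condition, which holds for grids and tori of any dimension.
\begin{enumerate}
\item[(4)] $|B(i,2\rho)|\le v|B(i,\rho)|$ for all $i\in V$ and $\rho\ge1$.
\end{enumerate}

\begin{theorem}\label{average}
Under Conditions (1)--(4), for any $m$ and any $r\ge8$, we have $K^\circ\in P_\G$ and
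$$\frac{\|K^\circ-\bar K\|_F^2}{\|\bar K\|_F^2}\le\frac{C}{r^2}.$$
\end{theorem}

\section{Conclusion}

The distributed estimate of \citet{Li16} was introduced as a substitute for a posterior mean that could not be computed. We have shown that in two dimensions it converges to that posterior mean as the radius grows, uniformly in $p$, in $n$ and in the data satisfying Condition (2). In three dimensions this uniform convergence fails, and it is replaced by convergence on average for the estimate $K^\circ$.

Some questions are left open. The exponent $1/8$ comes from our method, and we expect the true decay in Theorem \ref{main} to be exponential. The constants are large for strongly correlated data (Remark \ref{length}), so our bounds say nothing about radii as small as one or two. Theorem \ref{three} lets $n$ grow, and we have not proved that a phase transition occurs on $\mathbb{Z}^3$ at a fixed $n$. Finally, we do not treat colourings that are not edge regular, or that have classes of unbounded size.

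\section{Appendix}

We first introduce some notation, then prove the theorems, and then state and prove the lemmas on which they rest.

A \emph{class function} is a function on $V$ that is constant on vertex classes. We identify it with a diagonal matrix. By edge regularity, $\chi K\chi\in L$ whenever $K\in L$ and $\chi$ is a class function. We put
$$e_\chi(i)=\sum_{j\in ne(i)}(\chi_i-\chi_j)^2 .$$
In a trace, $S$ is restricted to the index set of the other factor.

Fix $o\in V$, and write $B_\rho=B(o,\rho)$ and $\partial_\rho=\{i:d(o,i)=\rho\}$. For an integer $\rho\ge1$, a \emph{boundary matrix} is a positive semidefinite matrix $Q$ indexed by $B_\rho$ that vanishes outside $\partial_\rho\times\partial_\rho$. Let $\nu_{\rho,Q}$ be the law on $\{K_{B_\rho}:K\in L\}$ with density proportional to
$$|K-Q|^\alpha\exp\{-\alpha\tr(SK)\}\,\mathbf{1}_{K\succ Q}.$$
We will deal with three laws: $\Pi$, $\Pi^o$ and $\nu_{r,Q}$. We put $M=K$ under the first two and $M=K-Q$ under the third, and always $\Sigma=M^{-1}$. In each case $M$ has a density proportional to
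\begin{equation}\label{form}
|M|^\alpha\exp\{-\alpha\tr(SM)\}
\end{equation}
on the positive definite part of an affine space. Conditioning on some of the free parameters preserves this form.

Let $\F_\rho$ be the $\sigma$-field generated by the entries of $K$ outside $B_\rho\times B_\rho$. It decreases with $\rho$. By edge regularity, a colour class that meets $B_\rho\times B_\rho$ is contained in it. The Schur complement formula therefore shows that, under each of the three laws and for $\rho<r$,
\begin{equation}\label{cond}
K_{B_\rho}\mid\F_\rho\ \sim\ \nu_{\rho,Q_\rho},\qquad Q_\rho=M_{B_\rho}-(\Sigma_{B_\rho})^{-1}.
\end{equation}
Here $Q_\rho$ is an $\F_\rho$-measurable boundary matrix, and $Q_\rho\preceq K_{B_\rho}$.

Since $\alpha\ge3/2$, the function $|M|^\alpha\mathbf{1}_{M\succ0}$ is continuously differentiable, with a derivative of polynomial growth. Hence, if $f$ has polynomial growth, $g_\rho(Q)=\int f\,d\nu_{\rho,Q}$ is continuously differentiable, and
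\begin{equation}\label{grad}
\nabla g_\rho(Q)=-\alpha\Cov_{\nu_{\rho,Q}}(f,\Sigma_{\partial_\rho}).
\end{equation}

The densities \eqref{form} are log-concave, and we use two classical consequences. The first is the lemma of \citet{Borell74}: if $Y\ge0$ is an affine function of $M$, then $P(Y>t\,\E Y)\le Ce^{-ct}$ with absolute constants. In particular $(\E Y^k)^{1/k}\le C_k\E Y$. The second is the inequality of \citet{BL76}; see also \citet{Bobkov00}. For a probability density $e^{-\Psi}$ on an open convex set, with $\Psi$ twice continuously differentiable and $\nabla^2\Psi\succ0$, it states that $\Var h\le\E[\nabla h^t(\nabla^2\Psi)^{-1}\nabla h]$ for every square integrable $C^1$ function $h$. For \eqref{form} this reads
\begin{equation}\label{BL}
\alpha\Var h\le\E\,|\nabla h|_M^2,\qquad |\nabla h|_M=\sup\big\{\partial_Hh:\ \|M^{-1/2}HM^{-1/2}\|_F\le1\big\},
\end{equation}
where $\partial_H$ is the derivative in a direction $H$ of the affine space.

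\begin{proof}[Proof of Theorem \ref{gap}]
The decay of $\E\Sigma_{xy}^2$ is Lemma \ref{decay}(a). Summing over a row and using Condition (1), we get $\|\E\Sigma\|\le C$. Since matrix inversion is convex, $\bar K\succeq(\E\Sigma)^{-1}\succeq cI$. By Lemmas \ref{algebra}(a) and \ref{scaling}, $\bar K\preceq\Delta\diag(\bar K)\preceq CI$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{crude} and \ref{scaling}, the left side of \eqref{mean} is at most $r^C$. We may therefore assume that $r$ is larger than a constant. Let $f$ be either $K_{ij}$ with $i,j\in\Lambda$, or $\alpha^{-1/2}\mathbf{1}\{K_\Lambda\in\mathcal{A}\}$. Put $\rho=r-1$, so that $\Lambda\subset B_{\rho/4}$. We claim that every boundary matrix $Q$ satisfies
\begin{equation}\label{allQ}
|g_\rho(Q)-g_\rho(0)|\le C\exp(-cr^{1/8})(1+\tr Q)^2 .
\end{equation}
If $\|Q\|\le e^{\sqrt\rho}$, we integrate the bound of Lemma \ref{hole} along the segment from $0$ to $Q$ and use $\|Q\|_F\le\tr Q$. Otherwise, Lemma \ref{crude} bounds the left side by $r^C(1+\tr Q)$, which is at most $r^Ce^{-\sqrt\rho}(1+\tr Q)^2$. This proves \eqref{allQ}.

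By \eqref{cond}, $\E f=\E g_\rho(Q_\rho)$ under both $\Pi$ and $\Pi^o$. Under both laws,
$$\E(1+\tr Q_\rho)^2\le\E(1+\tr K_{B_\rho})^2\le r^C$$
by Lemmas \ref{crude} and \ref{scaling} and Borell's lemma. So both expectations of $f$ are within $C\exp(-cr^{1/8})$ of $g_\rho(0)$. This gives \eqref{mean} and \eqref{tv}.

Each nonzero entry of $\tilde K-\bar K$ is an average of differences covered by \eqref{mean}, and each row has at most $\Delta$ such entries. The bound on $\|\tilde K-\bar K\|$ follows. Positive definiteness then follows from Theorem \ref{gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
Let $o=(0,0,0)$ and $b=(-1,0,0)$. Divide $\mathbb{Z}^3$ into
$$V_+=\{x_1\ge1\}\cup\{o\},\qquad V_-=\{x_1\le-1\},\qquad V_0=\{x_1=0\}\setminus\{o\}.$$
The only edge between $V_+$ and $V_-$ is $(o,b)$. Let $K_\pm$ be the Laplacian (degree matrix minus adjacency matrix) of the graph induced by $V_\pm$, and let $\Gamma_\pm$ be its Green function.

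The Green function of the Laplacian of $\mathbb{Z}^3$ has maximum $0.252\ldots$, and by reflection that of a half-space is a sum of two of its values. Attaching the pendant vertex $o$ leaves these values unchanged, and $\Gamma_+(o,o)$ exceeds the diagonal value at the neighbour of $o$ by $1$. Hence $\Gamma_+(o,o)<2$, and all other diagonal values of $\Gamma_\pm$ are less than $1$. Also $\Gamma_\pm\succeq I/12$, because $\|K_\pm\|\le12$.

Let $u$ be the indicator of $V_+\cup V_-$, and put
$$\Sigma_0=(\Gamma_+\oplus\Gamma_-\oplus I)+uu^t,\qquad K_0=K_+\oplus K_-\oplus I .$$
Our field is the one with covariance $\Sigma_0$. Its variances are less than $3$, so its one-hop blocks have eigenvalues in $[1/12,21]$. As $S\to(\Sigma_0)_V$ almost surely, the claim about Condition (2) follows. The dimension is fixed, so by Laplace's method each posterior mean converges to the unique maximizer of $\log|K|-\tr(\Sigma_0K)$ over its own cone.

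Consider the local model on $N=B(o,r)$ or $N=B(b,r)$. Since $K_0u=0$, we have $K_0\Sigma_0=I$. If $i\in N$ is not in the buffer set, row $i$ of $K_0$ is supported in $N$, and it is therefore row $i$ of $((\Sigma_0)_N)^{-1}$. Thus $((\Sigma_0)_N)^{-1}$ belongs to the local model and is the maximizer. It follows that $\tilde K_{ob}\to(K_0)_{ob}=0$.

The global maximizer $K^*$ is the unique element of $P_\G$ whose inverse agrees with $\Sigma_0$ on the diagonal and on $E$ \citep{Dempster72}. We construct $N(0,(K^*)^{-1})$ as follows. Let $P_\pm$ be the Gaussian laws that solve the same problem for the graphs induced by $V\cap V_\pm$. Draw the coordinates at $o$ and $b$ with covariance $(\Sigma_0)_{\{o,b\}}$. Given these, draw the other coordinates in $V\cap V_\pm$ independently from $P_+$ conditioned on the value at $o$ and from $P_-$ conditioned on the value at $b$. Take independent standard normal variables on $V\cap V_0$. This law factorizes over $G$ and has the required covariances. Only the first factor of its density involves both $o$ and $b$. Hence
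$$\lim_{n\to\infty}\bar K_{ob}=K^*_{ob}=\frac{-1}{(\Sigma_0)_{oo}(\Sigma_0)_{bb}-1}<-\frac15 .$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{average}]
Each $\chi_o\bar K^o\chi_o$ belongs to $L$, each $\bar K^o$ is positive definite, and $\sum_o\chi_o^2=I$. Hence $K^\circ\in P_\G$.

Fix $o$ and write $\chi=\chi_o$. Let $K\sim\Pi$ and $K'\sim\Pi^o$. Extend $K'$ by the identity outside $B_r$, and let $\Sigma$ and $\Sigma'$ be the two inverses. By Lemmas \ref{site}, \ref{crude} and \ref{scaling} and Borell's lemma,
\begin{equation}\label{moments}
\E\big[K_{ii}^2+(K'_{ii})^2+\Sigma_{ii}^2+(\Sigma'_{ii})^2\big]\le C\qquad\text{for } i\in B_{r/4+1}.
\end{equation}

\emph{1. A coupling.} List the colour classes contained in $B_{r/4}\times B_{r/4}$. Let $A_k$ be the indicator matrix of the $k$th, and let $\theta_k$ and $\theta_k'$ be the values of $K$ and $K'$ on it. We use the coupling of \citet{Knothe57}. Given independent uniform variables $U_k$, let $\theta_k$ be the $U_k$-quantile of its conditional law given $\theta_1,\ldots,\theta_{k-1}$. Define $\theta_k'$ in the same way, from the same $U_k$. Draw the remaining parameters of $K$ and of $K'$ from their respective conditional laws.

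Condition on $U_1,\ldots,U_{k-1}$. Let $\pi_1,\pi_2$ be the densities of $\theta_k,\theta_k'$, which are log-concave and $C^1$ on $\mathbb{R}$. Let $x_1,x_2$ be their quantile functions, and put $J_l=\pi_l\circ x_l$. Then $dx_l/du=1/J_l$, and $dJ_l/du$ is the logarithmic derivative of $\pi_l$ at $x_l(u)$. The latter is the conditional expectation, given $U_k=u$, of the score $\alpha\tr(A_k(\Sigma-S))$ if $l=1$, and of $\alpha\tr(A_k(\Sigma'-S))$ if $l=2$. In particular it is almost surely square integrable. As $J_l$ vanishes at $0$ and $1$, it is $O(\sqrt{u(1-u)})$, while $x_l$ grows at most logarithmically. We may thus integrate by parts without boundary terms:
$$\int_0^1(x_1-x_2)\frac{d(J_1-J_2)}{du}\,du=\int_0^1\frac{(J_1-J_2)^2}{J_1J_2}\,du\ge0 .$$
Therefore $\E[(\theta_k-\theta_k')\tr(A_k(\Sigma-\Sigma'))]\ge0$. We multiply by $\chi_i\chi_j$, which is constant on the class, and sum over $k$ to obtain
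\begin{equation}\label{monotone}
\E\tr\big(\chi(K-K')\chi(\Sigma-\Sigma')\big)\ge0 .
\end{equation}

\emph{2. One local model.} Put $Y_o=K\chi-\chi K'$. Expanding the square, and then using \eqref{monotone}, Lemma \ref{algebra}(b) and \eqref{moments}, we find
\begin{align*}
\E\|K^{-1/2}Y_o(K')^{-1/2}\|_F^2&=\E\big[\tr(\chi K\chi\Sigma')+\tr(\chi K'\chi\Sigma)\big]-2\tr\chi^2\\
&\le\E\big[\tr(\chi K\chi\Sigma)+\tr(\chi K'\chi\Sigma')\big]-2\tr\chi^2\le C\sum_ie_\chi(i).
\end{align*}
The mean $\bar Y_o=\bar K\chi-\chi\bar K^o$ is supported in $B_{r/4+1}\times B_{r/4+1}$. By Lemma \ref{algebra}(a) and \eqref{moments},
$$\E\tr(\bar Y_o^tK\bar Y_oK')\le\Delta^2\sum_{i,j}(\bar Y_o)_{ij}^2\,\E[K_{ii}K'_{jj}]\le C\|\bar Y_o\|_F^2 .$$
The Cauchy--Schwarz inequality applied to $\|\bar Y_o\|_F^2=\E\tr(\bar Y_o^tY_o)$ now gives $\|\bar Y_o\|_F^2\le C\sum_ie_{\chi_o}(i)$.

\emph{3. Summation.} We have $\bar K-K^\circ=\sum_o\bar Y_o\chi_o$. By the Cauchy--Schwarz inequality in each entry,
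$$\|\bar K-K^\circ\|_F^2\le\sum_o\|\bar Y_o\|_F^2\le C\sum_i\sum_{j\in ne(i)}\sum_o(\chi_o(i)-\chi_o(j))^2 .$$
For $j\in ne(i)$, Condition (4) bounds the innermost sum by
$$\frac{4\sum_o(\psi_o(i)-\psi_o(j))^2}{\sum_o\psi_o(i)^2}\le\frac{4|B(i,r/2)|}{(r/8)^2|B(i,r/8)|}\le\frac{C}{r^2}.$$
Finally, $\bar K_{ii}\ge1/\E\Sigma_{ii}\ge c$ by Lemma \ref{site}, so that $\|\bar K\|_F^2\ge cp$.
\end{proof}

We now turn to the lemmas. The first four hold for every $m$. Dimension two enters in Lemma \ref{decay}. We call row $i$ of a matrix \emph{sparse} if it vanishes outside $\{i\}\cup ne(i)$. Part (b) of the next lemma is the discrete form of the IMS localization formula \citep{Cycon87}.

\begin{lemma}\label{algebra}
Let $H$ and $Z$ be positive semidefinite matrices indexed by a subset of $V$.
\begin{enumerate}
\item[(a)] If row $i$ of $H$ is sparse, then $\kappa_1H_{ii}\le\tr(SH)$. If all rows are sparse, then $H\preceq\Delta\diag(H)$ and $\kappa_1\tr H\le\Delta\tr(SH)$.
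\item[(b)] If the rows of $H$ in the support of $\chi$ are sparse, then
$$\big|\tr(\chi H\chi Z)-\tr(\chi^2HZ)\big|\le\frac12\sum_ie_\chi(i)H_{ii}Z_{ii}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) we may discard the zero rows. Let $h_i$ be column $i$ of $H$. If it is sparse, Condition (2) gives $h_i^tSh_i\ge\kappa_1H_{ii}^2$. The first claim follows because $h_ih_i^t\preceq H_{ii}H$ and $S\succeq0$. The second follows from $2|H_{ij}x_ix_j|\le H_{ii}x_i^2+H_{jj}x_j^2$. It implies that $\sum_ih_ih_i^t/H_{ii}=H\diag(H)^{-1}H\preceq\Delta H$, and taking the trace against $S$ gives the third.

The difference in (b) equals $-\frac12\sum_{i,j}(\chi_i-\chi_j)^2H_{ij}Z_{ij}$. Only neighbours contribute to this sum, and $2|H_{ij}Z_{ij}|\le H_{ii}Z_{ii}+H_{jj}Z_{jj}$.
\end{proof}

\begin{lemma}\label{site}
Consider one of the three laws and a vertex class $\cC$, contained in $B_{r-1}$ for $\Pi^o$ and in $B_r$ for $\nu_{r,Q}$. Let $t$ be the smallest eigenvalue of $(\Sigma_\cC)^{-1}$.
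\begin{enumerate}
\item[(a)] Given all the free parameters except the diagonal value on $\cC$, the conditional expectation of $\Sigma_{ii}^{9/4}$ is at most $C$ for each $i\in\cC$.
\item[(b)] If $x\notin\cC$ and $u$ is column $x$ of $\Sigma$, then $\E\|u_\cC\|^2\le C\,\E[t\|u_\cC\|^2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition as in (a). The matrix $(\Sigma_\cC)^{-1}$ is a Schur complement of $M$, and changing the diagonal value on $\cC$ adds a multiple of $I$ to it. So $(\Sigma_\cC)^{-1}=tI+R$, where $R$ is fixed and has eigenvalues $0=\lambda_1\le\cdots\le\lambda_{|\cC|}$. The density of $t$ on $(0,\infty)$ is proportional to
$$e^{-\alpha st}\prod_k(t+\lambda_k)^\alpha,\qquad s=\tr S_\cC\in[\kappa_1,v\kappa_2].$$
Its ratio to $t^\alpha e^{-\alpha st}$ is nondecreasing, and its ratio to $t^{\alpha|\cC|}e^{-\alpha st}$ is nonincreasing. Hence $t$ lies stochastically between two gamma variables with rate $\alpha s$ and shapes $\alpha+1$ and $\alpha|\cC|+1$. Since $\alpha+1\ge5/2$, the conditional expectations of $t^{-9/4}$ and of $t$ are at most $C$, uniformly in $\alpha$. As $\Sigma_{ii}\le1/t$, this proves (a).

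For (b), block inversion gives $u_\cC=(tI+R)^{-1}\beta$, where $\beta$ is column $x$ of $-M_{\cC,\cC^c}(M_{\cC^c})^{-1}$. The vector $\beta$ is fixed by the conditioning. With $z=\|(I+R)^{-1}\beta\|^2$,
$$\frac{z}{\max(t,1)^2}\le\|u_\cC\|^2\le\frac{z}{\min(t,1)^2}.$$
The conditional expectation of $\|u_\cC\|^2$ is thus at most $Cz$. That of $t\|u_\cC\|^2$ is at least $z\,\E\min(t,1/t)\ge z/\E\max(t,1/t)\ge cz$.
\end{proof}

Under $\Pi^o$ and $\nu_{r,Q}$ we write $T=\tr K_{B_{r-1}}$.

\begin{lemma}\label{crude}
Let $r\ge2$. Then $\E T\le r^C$ under $\Pi^o$, and $\E T\le r^C(1+\|Q\|)$ under $\nu_{r,Q}$.
\end{lemma}

\begin{proof}
Put $Q=0$ in the first case. Let $K_1=\|Q\|I$, and let $k\le|B_r|^2$ be the number of free parameters. The map $K\mapsto(K+K_1)/2$ sends the support into itself and replaces $M$ by a matrix that dominates $M/2$. Changing variables, we get
$$1\ge2^{-k-\alpha|B_r|}\,\E\exp\Big\{\frac\alpha2\tr\big(S(K-K_1)\big)\Big\}.$$
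By Jensen's inequality, $\E\tr(SK)\le\kappa_2|B_r|\,\|Q\|+2(|B_r|+k/\alpha)$. The matrix $K$ is positive definite and its rows in $B_{r-1}$ are sparse. By Lemma \ref{algebra}(a), $\kappa_1T\le|B_r|\tr(SK)$.
\end{proof}

The next lemma shows that weighting the law by $\Sigma_{xy}^2$ does not inflate $K$, however small $\E\Sigma_{xy}^2$ may be.

\begin{lemma}\label{scaling}
Let $F=1$ or $F=\Sigma_{xy}^2$. Under $\Pi$, we have $\E[FK_{kk}]\le C\,\E F$ for every $k\in V$. Under $\nu_{r,Q}$, if $R=r-1-d(o,k)\ge1$, then
$$\E[FK_{kk}]\le C\,\E F+Ce^{-cR}\,\E[FT].$$
The same inequality holds under $\Pi^o$ with $F=1$.
\end{lemma}

\begin{proof}
Let $\varepsilon^2=\kappa_1/(8\kappa_2\Delta^2)$, and consider the class function
$$\chi_i=\big(e^{-\varepsilon d(k,i)}-e^{-\varepsilon R}\big)_+ .$$
Under $\Pi$ we take $R=\infty$ and omit the terms containing $T$. By Condition (1), $\sum_i\chi_i^2\le C$.

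For real $s$, the map $M\mapsto e^{s\chi^2}Me^{s\chi^2}$ is a bijection of the support of the law. This follows from edge regularity and, for the two local laws, from the fact that $\chi$ vanishes outside $B_{r-2}$. The map multiplies the free parameter at $(i,j)$ by $e^{s(\chi_i^2+\chi_j^2)}$, so its Jacobian is $e^{sJ}$ with $0\le J\le2\Delta\sum_i\chi_i^2$. It multiplies $|M|^\alpha$ by $\exp(2s\alpha\sum_i\chi_i^2)$. It multiplies $F$ by $e^{-sa}$, where $a=0$ or $a=2(\chi_x^2+\chi_y^2)$.

We make this change of variables in the integral defining $\E F$ and differentiate at $s=0$. This is legitimate because $e^{s\chi^2}Se^{s\chi^2}\succeq S/2$ for small $s$, and Lemma \ref{site}(a) also holds with $S/2$ in place of $S$. We obtain
\begin{equation}\label{ward}
\E\big[F\tr(\chi^2MS)\big]=\Big(\sum_i\chi_i^2+\frac{J-a}{2\alpha}\Big)\E F\le C\,\E F .
\end{equation}

For $j\in ne(i)$ we have $|\chi_i-\chi_j|\le2\varepsilon(\chi_i+e^{-\varepsilon R})$. Thus $e_\chi(i)\le8\Delta\varepsilon^2(\chi_i^2+e^{-2\varepsilon R})$. Moreover $e_\chi$ vanishes outside $B(k,R)$, and on that set $M_{ii}=K_{ii}$. We apply Lemma \ref{algebra}(b) with $Z=S$, and then Lemma \ref{algebra}(a) to $\chi M\chi$:
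$$\tr(\chi^2MS)\ge\frac{\kappa_1}{\Delta}\sum_i\chi_i^2K_{ii}-\frac{\kappa_2}{2}\sum_ie_\chi(i)K_{ii}\ge\frac{\kappa_1}{2\Delta}\Big(\sum_i\chi_i^2K_{ii}-e^{-2\varepsilon R}T\Big).$$
Since $\chi_k\ge1-e^{-\varepsilon}$, the lemma follows from \eqref{ward}.
\end{proof}

\begin{lemma}\label{decay}
Let $m=2$.
\begin{enumerate}
\item[(a)] Under $\Pi$, $\E\Sigma_{xy}^2\le Ce^{-c\,d(x,y)}$ for all $x,y\in V$.
\item[(b)] Let $r\ge8$ and $\|Q\|\le e^{\sqrt r}$. Under $\nu_{r,Q}$, for all $x\in B_r$ and $y,k\in B_{r/2}$,
$$\E K_{kk}\le C,\qquad\E\big[(1+K_{kk})\Sigma_{xy}^2\big]\le Ce^{-c\,d(x,y)}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be as in Lemma \ref{scaling}. In case (b), $\E F^{9/8}\le C$ by Lemma \ref{site}(a), because $\Sigma_{xy}^2\le\Sigma_{xx}\Sigma_{yy}$. H\"older's inequality, Borell's lemma and Lemma \ref{crude} then give $\E[FT]\le r^Ce^{\sqrt r}$. Hence Lemma \ref{scaling} yields
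\begin{equation}\label{tilt}
\E[FK_{kk}]\le C\,\E F+\eta ,
\end{equation}
with $\eta=0$ and any $k$ in case (a), and with $\eta=Ce^{-cr}$ and $k\in B_{3r/4}$ in case (b).

Fix $x$, let $u$ be column $x$ of $\Sigma$, and put $\phi(i)=\E u_i^2$. By Lemma \ref{site}(a), $\phi\le C$. Let $\ell\ge2$ be an integer, and let $y$ satisfy $d(x,y)\ge\ell$. In case (b) assume also that $B(y,\ell)\subset B_{3r/4}$. Define
$$\chi_i=\Big(1-\frac{\log(1+d(y,i))}{\log(1+\ell)}\Big)_+ .$$
Then $e_\chi$ vanishes outside $B(y,\ell)$. Summing over dyadic shells and using $m=2$, we get
\begin{equation}\label{capacity}
\sum_ie_\chi(i)\le\frac{C}{\log^2\ell}\sum_{i\in B(y,\ell)}\frac{1}{(1+d(y,i))^2}\le\frac{C}{\log\ell}.
\end{equation}

Let $\cC$ be the class of $y$, and let $t$ be as in Lemma \ref{site}. The vector $\chi u$ agrees with $u$ on $\cC$, and the minimum of $w^tMw$ over all such vectors $w$ is $u_\cC^t(\Sigma_\cC)^{-1}u_\cC$. On the other hand $u^t\chi^2Mu=0$, because $Mu$ is supported at $x$ and $\chi_x=0$. Lemma \ref{algebra}(b) with $Z=uu^t$ therefore gives
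$$t\|u_\cC\|^2\le(\chi u)^tM(\chi u)\le\frac12\sum_ie_\chi(i)K_{ii}u_i^2 .$$
We take expectations and use Lemma \ref{site}(b), \eqref{tilt} and \eqref{capacity}:
$$\phi(y)\le\frac{C}{\log\ell}\Big(\max_{i\in B(y,\ell)}\phi(i)+\eta\Big).$$
Here $C$ does not depend on $\ell$, and we fix $\ell$ so that $C/\log\ell\le1/2$.

In case (a) we can iterate this inequality $\lfloor d(x,y)/\ell\rfloor$ times, which proves the claim. In case (b), starting from $y\in B_{r/2}$, we can iterate it $\lfloor\min(d(x,y),r/4)/\ell\rfloor$ times, and the additive errors sum to at most $\eta$. Since $d(x,y)\le2r$, we again get $\phi(y)\le Ce^{-c\,d(x,y)}$. The bounds involving $K_{kk}$ follow from \eqref{tilt}.
\end{proof}

It remains to pass from the decay of $\Sigma$ to the influence of the boundary on $K$. We first bound the gradients that will appear in \eqref{BL}.

\begin{lemma}\label{gradients}
Let $M\succ0$ and $\Sigma=M^{-1}$. Let $\partial$ and $B$ be disjoint sets of indices, and let $A$ be a symmetric matrix indexed by $\partial$ with $\|A\|_F=1$. Put
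$$W=\Sigma_{\partial,B}(\Sigma_B)^{-1}\Sigma_{B,\partial}.$$
Then $0\preceq W\preceq\Sigma_\partial$, and $\Sigma_\partial-W$ depends only on $M_{B^c}$. Moreover
$$|\nabla M_{ij}|_M^2\le M_{ii}M_{jj},\qquad|\nabla\tr(A\Sigma_\partial)|_M^2\le\|\Sigma_\partial A\|_F^2,\qquad|\nabla\tr(AW)|_M^2\le4\tr W\tr\Sigma_\partial .$$
Finally, if $\|M^{-1/2}HM^{-1/2}\|_F\le1$, then $\|\partial_H(M_B-(\Sigma_B)^{-1})\|_F\le2\|M_B\|$.
\end{lemma}

\begin{proof}
Write $H=M^{1/2}ZM^{1/2}$ with $\|Z\|_F\le1$, and let $E_U$ consist of the columns of $I$ indexed by $U$. The bound for $M_{ij}$ is immediate. Since $\partial_H\Sigma=-\Sigma^{1/2}Z\Sigma^{1/2}$, we have $|\nabla\tr(A\Sigma_\partial)|_M^2\le\tr(A\Sigma_\partial A\Sigma_\partial)\le\|\Sigma_\partial A\|_F^2$.

Let $\Omega$ be $(M_{B^c})^{-1}$ padded by zeros. The formula for a conditional covariance gives $\Sigma_\partial-W=\Omega_\partial$, which proves the first two assertions. Put $P_1=M^{1/2}\Sigma E_\partial$ and $P_2=M^{1/2}\Omega E_\partial$. Since $\Omega M\Omega=\Omega$, we have $P_1^tP_1=\Sigma_\partial$ and $P_1^tP_2=P_2^tP_2=\Omega_\partial$. Thus $\|P_1-P_2\|_F^2=\tr W$. As $\partial_H\Omega=-\Omega H\Omega$,
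$$\|\partial_HW\|_F=\|P_1^tZP_1-P_2^tZP_2\|_F\le\|P_1-P_2\|(\|P_1\|+\|P_2\|)\le2(\tr W\tr\Sigma_\partial)^{1/2}.$$

Finally, $\partial_H(M_B-(\Sigma_B)^{-1})=P_3^tZP_3-P_4^tZP_4$, where $P_3=M^{1/2}E_B$ and $P_4=\Sigma^{1/2}E_B(\Sigma_B)^{-1}$. Here $P_3^tP_3=M_B$ and $P_4^tP_4=(\Sigma_B)^{-1}\preceq M_B$.
\end{proof}

\begin{lemma}\label{hole}
Let $m=2$ and let $r$ exceed a sufficiently large constant. Let $f$ be either an entry of $K_{B_{r/4}}$, or $\alpha^{-1/2}$ times the indicator of an event determined by $K_{B_{r/4}}$. Then every boundary matrix $Q$ with $\|Q\|\le e^{\sqrt r}$ satisfies
$$\|\nabla g_r(Q)\|_F\le C\exp(-cr^{1/8}).$$
\end{lemma}

\begin{proof}
We work under $\nu_{r,Q}$, for which $\F_r$ is trivial. For integers $r/4\le\rho\le r$, define
$$h_\rho=\E[f\mid\F_\rho],\quad\ \omega(\rho)=\alpha\Var h_\rho,\quad\ \Phi_\rho=\alpha\Var(f\mid\F_\rho),\quad\ \Gamma_\rho=\alpha\Cov(f,\Sigma_{\partial_\rho}\mid\F_\rho).$$
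By \eqref{grad}, we have to bound $\Gamma_r$. For an indicator, $\Phi_\rho\le1$. For $f=K_{ij}$, the conditional form of \eqref{BL} and Lemma \ref{gradients} give $\Phi_\rho\le\E[K_{ii}K_{jj}\mid\F_\rho]$. In both cases, by Lemma \ref{decay}(b) and Borell's lemma,
\begin{equation}\label{Phi}
\E\Phi_\rho^4\le C,\qquad\omega(\rho)\le\Phi_r\le C .
\end{equation}

\emph{1. A bound on $\Gamma_\rho$.} Let $\sigma<\rho$ be an integer in $[r/4,r/2]$. Put $\ell=\rho-\sigma$ and $\partial=\partial_\rho$, and let $W$ be as in Lemma \ref{gradients} with $B=B_\sigma$. Since $\Sigma_\partial-W$ is $\F_\sigma$-measurable, every symmetric $A$ with $\|A\|_F=1$ satisfies
\begin{equation}\label{split}
\tr(A\Gamma_\rho)=\alpha\Cov\big(h_\sigma,\tr(A\Sigma_\partial)\mid\F_\rho\big)+\alpha\Cov\big(f-h_\sigma,\tr(AW)\mid\F_\rho\big).
\end{equation}
Define
$$U=\E\Big[\tr W\tr\Sigma_\partial+\sum_{x,y\in\partial,\ d(x,y)>\ell}\Sigma_{xy}^2\ \Big|\ \F_\rho\Big].$$
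By \eqref{BL} and Lemma \ref{gradients}, $\alpha\Var(\tr(AW)\mid\F_\rho)\le4U$.

To treat $\tr(A\Sigma_\partial)$, we separate the entries of $\Sigma_\partial$ with $d(x,y)\le\ell$ from the others. There are at most $C\ell^2$ of the former in each row, so
$$\|\Sigma_\partial A\|_F^2\le C\ell^2\sum_{d(x,y)\le\ell}\Sigma_{xy}^2\sum_zA_{yz}^2+2\sum_{d(x,y)>\ell}\Sigma_{xy}^2 ,$$
with all indices in $\partial$. Lemma \ref{site}(a) gives $\E[\Sigma_{xx}\Sigma_{yy}\mid\F_\rho]\le C$ for $x,y\in B_\rho$. Hence $\alpha\Var(\tr(A\Sigma_\partial)\mid\F_\rho)\le C\ell^4+2U$.

The conditional variances of $h_\sigma$ and of $f-h_\sigma$ are at most that of $f$. We apply the Cauchy--Schwarz inequality in \eqref{split} and maximize over $A$:
\begin{equation}\label{Gamma}
\|\Gamma_\rho\|_F^2\le C\ell^4\,\alpha\Var(h_\sigma\mid\F_\rho)+C\,\Phi_\rho U .
\end{equation}

\emph{2. The term $U$ is small.} We have $(\Sigma_{B_\sigma})^{-1}\preceq K_{B_\sigma}\preceq(\tr K_{B_\sigma})I$. So, by Lemma \ref{decay}(b),
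$$\E\tr W\le\sum_{k,y\in B_\sigma}\sum_{x\in\partial}\E[K_{kk}\Sigma_{xy}^2]\le r^Ce^{-c\ell}.$$
Since $\tr W\le\tr\Sigma_\partial$, H\"older's inequality and Lemma \ref{site}(a) give
$$\E[\tr W\tr\Sigma_\partial]\le(\E\tr W)^{1/5}\big(\E(\tr\Sigma_\partial)^{9/4}\big)^{4/5}\le r^Ce^{-c\ell}.$$
If $\rho\le r/2$, Lemma \ref{decay}(b) also applies to the second term of $U$, and then $\E U\le r^Ce^{-c\ell}$. In addition $U\le Cr^4$ almost surely, by Lemma \ref{site}(a). Therefore
\begin{equation}\label{U}
\E U^2\le r^Ce^{-c\ell}\qquad\text{if }\rho\le r/2 .
\end{equation}

\emph{3. A recursion for $\omega$.} Let $\rho\le r/2$ and $Y=\|K_{B_\rho}\|$. By \eqref{cond} and \eqref{grad}, we have $h_\rho=g_\rho(Q_\rho)$ and $\nabla g_\rho(Q_\rho)=-\Gamma_\rho$. The last assertion of Lemma \ref{gradients} and \eqref{BL} give
\begin{equation}\label{omega}
\omega(\rho)\le4\,\E\big[Y^2\|\Gamma_\rho\|_F^2\big].
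\end{equation}
By Lemma \ref{algebra}(a), $Y\le\Delta\max_{k\in B_\rho}K_{kk}$. Lemma \ref{decay}(b) and Borell's lemma then show that $\E Y^8\le r^C$ and $P(Y>\ell)\le r^Ce^{-c\ell}$.

We insert \eqref{Gamma} into \eqref{omega}, and note that $\alpha\,\E\Var(h_\sigma\mid\F_\rho)=\omega(\sigma)-\omega(\rho)$. This gives
$$\omega(\rho)\le C\ell^6\big(\omega(\sigma)-\omega(\rho)\big)+C\ell^4\,\E[Y^2\Phi_\rho\mathbf{1}_{Y>\ell}]+C\,\E[Y^2\Phi_\rho U].$$
By the Cauchy--Schwarz inequality, \eqref{Phi} and \eqref{U}, the last two terms are at most $r^Ce^{-c\ell}$. Moving $C\ell^6\omega(\rho)$ to the left side, we obtain
$$\omega(\rho)\le(1-c\ell^{-6})\,\omega(\rho-\ell)+r^Ce^{-c\ell},\qquad r/4+\ell\le\rho\le r/2 .$$
We take $\ell=\lceil r^{1/8}\rceil$ and iterate at least $r/(5\ell)$ times. With \eqref{Phi},
\begin{equation}\label{half}
\omega(\lfloor r/2\rfloor)\le C\exp(-cr/\ell^7)+r^Ce^{-c\ell}\le C\exp(-cr^{1/8}).
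\end{equation}

\emph{4. Conclusion.} We return to \eqref{split} with $\rho=r$ and $\sigma=\lfloor r/2\rfloor$. By \eqref{BL} and Lemmas \ref{gradients} and \ref{site}(a),
$$\alpha\Var\tr(A\Sigma_\partial)\le\E(\tr\Sigma_\partial)^2\le Cr^4 .$$
The first part of Step 2 holds for this $\rho$, and gives $\alpha\Var\tr(AW)\le r^Ce^{-cr}$. Hence
$$\|\Gamma_r\|_F^2\le Cr^4\,\omega(\lfloor r/2\rfloor)+r^Ce^{-cr}\,\Phi_r ,$$
and the lemma follows from \eqref{Phi} and \eqref{half}.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Aizenman and Molchanov(1993)]{AM93}
M. Aizenman and S. Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. \emph{Comm. Math. Phys.}, 157:245--278, 1993.

\bibitem[Banerjee and Ghosal(2014)]{Banerjee14}
S. Banerjee and S. Ghosal. Posterior convergence rates for estimating large precision matrices using graphical models. \emph{Electron. J. Stat.}, 8:2111--2137, 2014.

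\bibitem[Bobkov and Ledoux(2000)]{Bobkov00}
S. G. Bobkov and M. Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10:1028--1052, 2000.

\bibitem[Borell(1974)]{Borell74}
C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.}, 12:239--252, 1974.

\bibitem[Brascamp and Lieb(1976)]{BL76}
H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem[Chojecki et~al.(2026)]{Chojecki26}
A. Chojecki, P. Graczyk, H. Ishi and B. Ko{\l}odziejek. A new class of colored Gaussian graphical models with explicit normalizing constants. arXiv:2601.16945, 2026.

\bibitem[Cycon et~al.(1987)]{Cycon87}
H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon. \emph{Schr\"odinger Operators}. Springer, 1987.

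\bibitem[Demko et~al.(1984)]{Demko84}
S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43:491--499, 1984.

\bibitem[Dempster(1972)]{Dempster72}
A. P. Dempster. Covariance selection. \emph{Biometrics}, 28:157--175, 1972.

\bibitem[Disertori et~al.(2010)]{DSZ10}
M. Disertori, T. Spencer and M. R. Zirnbauer. Quasi-diffusion in a 3D supersymmetric hyperbolic sigma model. \emph{Comm. Math. Phys.}, 300:435--486, 2010.

\bibitem[El~Alaoui and Montanari(2019)]{Alaoui19}
A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313, 2019.

\bibitem[Fan et~al.(2026)]{Fan26}
Z. Fan, T. L. H. Wee and K. Y. Yang. Bayesian inference of planted matchings: local posterior approximation and infinite-volume limit. arXiv:2603.08542, 2026.

\bibitem[Feng and Yin(2018)]{Feng18}
W. Feng and Y. Yin. On local distributed sampling and counting. arXiv:1802.06686, 2018.

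\bibitem[Gehrmann(2011)]{Gehrmann11}
H. Gehrmann. Lattices of graphical Gaussian models with symmetries. \emph{Symmetry}, 3:653--679, 2011.

\bibitem[H{\o}jsgaard and Lauritzen(2008)]{Lau08}
S. H{\o}jsgaard and S. L. Lauritzen. Graphical Gaussian models with edge and vertex symmetries. \emph{J. R. Stat. Soc. Ser. B}, 70:1005--1027, 2008.

\bibitem[Knothe(1957)]{Knothe57}
H. Knothe. Contributions to the theory of convex bodies. \emph{Michigan Math. J.}, 4:39--52, 1957.

\bibitem[Kozma and Peled(2021)]{Kozma21}
G. Kozma and R. Peled. Power-law decay of weights and recurrence of the two-dimensional VRJP. \emph{Electron. J. Probab.}, 26, 2021.

\bibitem[Li et~al.(2016)]{Li16}
Q. Li, X. Gao and H. Massam. Approximate Bayesian estimation in large coloured graphical Gaussian models. arXiv:1605.08441, 2016.

\bibitem[Massam et~al.(2018)]{Massam18}
H. Massam, Q. Li and X. Gao. Bayesian precision and covariance matrix estimation for graphical Gaussian models with edge and vertex symmetries. \emph{Biometrika}, 105:371--388, 2018.

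\bibitem[Meng et~al.(2014)]{Meng14}
Z. Meng, D. Wei, A. Wiesel and A. O. Hero. Marginal likelihoods for distributed parameter estimation of Gaussian graphical models. \emph{IEEE Trans. Signal Process.}, 62:5425--5438, 2014.

\bibitem[Mermin and Wagner(1966)]{Mermin66}
N. D. Mermin and H. Wagner. Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. \emph{Phys. Rev. Lett.}, 17:1133--1136, 1966.

\bibitem[Roverato(2002)]{Roverato02}
A. Roverato. Hyper inverse Wishart distribution for non-decomposable graphs and its application to Bayesian inference for Gaussian graphical models. \emph{Scand. J. Statist.}, 29:391--411, 2002.

\bibitem[Sabot(2021)]{Sabot21}
C. Sabot. Polynomial localization of the 2D-vertex reinforced jump process. \emph{Electron. Commun. Probab.}, 26, 2021.

\bibitem[Sabot et~al.(2017)]{STZ17}
C. Sabot, P. Tarr\`es and X. Zeng. The vertex reinforced jump process and a random Schr\"odinger operator on finite graphs. \emph{Ann. Probab.}, 45:3967--3986, 2017.

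\bibitem[Sarkar et~al.(2023)]{Sarkar23}
P. Sarkar, K. Khare, M. Ghosh and M. P. Wand. High-dimensional Bernstein von-Mises theorems for covariance and precision matrices. arXiv:2309.08556, 2023.

\bibitem[Simon(1980)]{Simon80}
B. Simon. Correlation inequalities and the decay of correlations in ferromagnets. \emph{Comm. Math. Phys.}, 77:111--126, 1980.

\bibitem[Widman(1971)]{Widman71}
K.-O. Widman. H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.}, 5:299--308, 1971.

\end{thebibliography}

\end{document}
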